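# When Do Graph-Coupled Oscillators Keep Oscillating?

Claude

*Autonomous unpublished manuscript*

## Abstract

A Graph-Coupled Oscillator Network (GraphCON) with linear activation is a damped wave equation, and it oversmooths. We ask on which graphs a nonlinear activation can change this, and answer the question for every fixed reversible coupling. GraphCON oversmooths for all monotone nonexpansive activations, all dampings and all inputs if and only if the coupling matrix has no negative eigenvalue. For GCN-type averaging, this means that the graph is complete. On every other connected graph, a strictly contractive layer can sustain arbitrarily many attracting limit cycles at small damping, although no steady state is unstable. The same dichotomy between graphs holds for ReLU and tanh layers with contractive positive semidefinite weights. The cause is a resonance between modes of positive and negative energy. We also prove that damping $\alpha\ge 1/2$ forces oversmoothing on every graph, and that for symmetric weights this constant cannot be lowered to $1/4$.

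## 1 Introduction

Deep Graph Neural Networks (GNNs) tend to *oversmooth*: as layers are added, the features of all nodes approach a common value exponentially fast. For graph convolutional networks (GCNs), contractive layers are enough to cause this (Oono & Suzuki, 2020; Cai & Wang, 2020).

Rusch et al. (2022) proposed GraphCON as a remedy. It uses a GNN layer as the force driving a network of damped oscillators. They prove an energy identity for the linear undamped model, observe that a nonlinear activation destroys it, and treat the nonlinear model by linearization. Later analyses are also linear or local (Wang et al., 2025; Zhang et al., 2026; Zhu et al., 2026).

For a fixed reversible coupling and positive damping, however, all non-constant modes of the linearized system decay. Any lasting difference between nodes must therefore be maintained by the activation, away from equilibrium. In this paper, we ask: *on which graphs can the activation alone keep a damped GraphCON from oversmoothing?*

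**Main Contributions.**

- We show that the answer depends only on the sign of the least eigenvalue of the coupling matrix. For GCN-type averaging, oversmoothing can be avoided exactly on the graphs that are not complete (Theorem 3.5).
- On each such graph we construct any prescribed number of attracting limit cycles. If the least eigenvalue is simple, a cycle already exists for one tanh channel with no bias and a single weight below $3/4$.
- We prove that every solution oversmooths when $\alpha\ge1/2$. This includes the ReLU regime in which Rusch et al. argue that oversmoothing is mitigated.
- We give exact periodic solutions with symmetric contractive weights for every damping $0<\alpha<0.268$.

## 2 GraphCON with a fixed coupling

Let $\mathcal G$ be a connected undirected graph with $v\ge2$ nodes, and let $X(t)\in\mathbb R^{v\times m}$ be the node features, with velocity $Y=X'$. We consider GraphCON with unit frequency parameter and weights shared across layers,

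$$X''=\sigma(AXW+\mathbf 1b^\top)-X-\alpha X'. \tag{1}$$

Here $\alpha$ is the damping, $b\in\mathbb R^m$ is a bias, and $W$ is a symmetric matrix. For $W=I$ and $b=0$ the channels decouple, and we obtain Eq. (8) of Rusch et al.,

$$X''=\sigma(AX)-X-\alpha X',\qquad X(t)\in\mathbb R^v. \tag{2}$$

The layers of the network come from their time-stepping scheme,

$$Y^n=Y^{n-1}+\Delta t\,[\sigma(AX^{n-1}W+\mathbf 1b^\top)-X^{n-1}-\alpha Y^{n-1}],\qquad X^n=X^{n-1}+\Delta t\,Y^n. \tag{3}$$

**Choice of the coupling.** The matrix $A$ is constant and right stochastic, and an off-diagonal entry $A_{ij}$ is positive exactly when $i\sim j$. We assume that $A$ is *reversible*: $d_iA_{ij}=d_jA_{ji}$ for some positive probability vector $d$. Then $A$ is self-adjoint for the inner product $\langle x,y\rangle=\sum_j d_jx_jy_j$. We use this inner product and its norm $|\cdot|$ throughout, summing over channels when $m>1$. The eigenvalues of $A$ lie in $[-1,1]$, and $1$ is simple.

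The main example is *GCN-type averaging*, $A=\hat D^{-1}\hat A$, where $\hat A$ is the adjacency matrix with self-loops and $\hat D$ is its degree matrix. Frozen attention with symmetric scores is another.

**Choice of the activation.** We call $\sigma$ *admissible* if it is nondecreasing, 1-Lipschitz, vanishes at $0$, and is either $C^1$ or piecewise linear with finitely many pieces. ReLU, leaky ReLU and tanh are admissible.

**Oversmoothing and steady states.** Following Rusch et al., a solution *oversmooths* if its Dirichlet energy

$$\mathcal E(X)=\frac1v\sum_i\sum_{j\sim i}\|X_i-X_j\|^2$$

satisfies $\mathcal E(X(t))\le C_1e^{-C_2t}$ for some $C_1,C_2>0$. By a *cycle* we mean a non-stationary periodic solution on which $\mathcal E$ is not identically zero. A cycle is *attracting* if it is exponentially orbitally stable. Its basin is then an open set of initial states that never oversmooth.

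Linearize (2) at a constant steady state $c\mathbf 1$ where $\sigma$ is differentiable. The mode with eigenvalue $\nu$ obeys

$$\xi''+\alpha\xi'+(1-\sigma'(c)\nu)\,\xi=0 .$$

For $\alpha>0$ and $\nu\ne1$ it decays exponentially. Linearization therefore predicts oversmoothing on every graph.

## 3 Properties of GraphCON at infinite depth

**An energy for the nonlinear case.** The activation destroys the usual energy, but a different one survives. Write $BX=AXW$, which defines a self-adjoint operator, and put $\Phi(U)=\sum_{j,l}d_j\int_0^{U_{jl}}\sigma(u+b_l)\,du$.

**Proposition 3.1.** *Along solutions of (1),*

$$H=\tfrac12\langle Y,BY\rangle+\tfrac12\langle X,BX\rangle-\Phi(BX)\qquad\text{satisfies}\qquad H'=-\alpha\langle Y,BY\rangle. \tag{4}$$

Indeed, $H'=\langle Y'+X-\nabla\Phi(BX),BY\rangle$. Thus $B$ acts as a mass matrix. Its negative eigenvalues correspond to modes of negative mass, whose damping *increases* $H$.

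**When oversmoothing is unavoidable.** We have the following global result (proved in **SM** A.1).

**Proposition 3.2.** *Let $\sigma$ be admissible and $\alpha>0$. Consider either (2), or (1) with $\|W\|<1$. If $B$ is positive semidefinite, or if $\alpha\ge1/2$, then every solution oversmooths.*

Proposition 3.4 of Rusch et al. states that, for ReLU and $\alpha\ge1/2$, the constant steady states of (2) are not exponentially stable. This is true, since they form a half-line. Proposition 3.2 shows that it does not prevent oversmoothing: for the couplings considered here, the half-line attracts every solution exponentially fast.

**When the oscillations persist.** A single negative eigenvalue, however small and of whatever multiplicity, changes the picture (proved in **SM** A.2–A.4).

**Proposition 3.3.** *Suppose that $A$ has a negative eigenvalue, and let $\delta>0$ and $N\ge1$. There is a smooth admissible activation with $1-\delta\le\inf\sigma'\le\sup\sigma'<1$ such that, for all sufficiently small $\alpha>0$, the system (2) has at least $N$ attracting cycles.*

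The layer $X\mapsto\sigma(AX)$ here is a strict contraction. Stacked in the usual way, it forgets its input exponentially fast. Inside GraphCON, it remembers for all time in which of $N$ basins the input lay.

The mechanism is as follows. Let $-\mu$ be the least eigenvalue of $A$. If $\sigma$ has slope close to $s$, the constant mode has frequency close to $\sqrt{1-s}$ and positive energy. The modes of $-\mu$ have frequency close to $\sqrt{1+s\mu}$ and negative energy. When these frequencies resonate, both amplitudes can grow at no cost in $H$. On a cycle this growth balances the damping, and the two contributions to $H'$ cancel over a period.

**Standard activations.** Wide ReLU or tanh layers can imitate such an activation (proved in **SM** A.5).

**Proposition 3.4.** *Suppose that $A$ has a negative eigenvalue, and let $\sigma$ be ReLU or tanh. For every sufficiently small $\alpha>0$ there are $m$, $b$ and a positive semidefinite $W$ of rank one with $\|W\|<1$ such that $\limsup_{t\to\infty}\mathcal E(X(t))>0$ for a nonempty open set of initial states of (1). The same holds for the scheme (3) when $\Delta t$ is sufficiently small.*

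Together, these statements answer our question.

**Theorem 3.5.** *The following are equivalent.*

1. *$A$ has no negative eigenvalue.*
2. *Every solution of (2) oversmooths, for all admissible $\sigma$ and all $\alpha>0$.*
3. *With $\sigma=\mathrm{ReLU}$, every solution of (1) oversmooths, for all $\alpha>0$, all $m$ and $b$, and all positive semidefinite $W$ with $\|W\|<1$.*
4. *Statement 3 holds with tanh in place of ReLU.*

*For GCN-type averaging, they hold if and only if $\mathcal G$ is complete.*

*Proof.* If $A$ and $W$ are positive semidefinite, so is $B$. The equivalence therefore follows from Propositions 3.2–3.4.

For GCN-type averaging, $\langle x,Ax\rangle$ is a positive multiple of $x^\top\hat Ax$. On a complete graph, $x^\top\hat Ax=(\sum_jx_j)^2\ge0$. Any other connected graph contains an induced path on three nodes. The vector equal to $(1,-1,1)$ on this path and $0$ elsewhere gives $x^\top\hat Ax=-1$. ∎

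In particular, replacing $A$ by $(I+A)/2$, so that each node keeps more of its own feature, makes oversmoothing unavoidable in these models.

**A single tanh channel.** If the least eigenvalue is simple, no width, bias or designed activation is needed (proved in **SM** A.6).

**Proposition 3.6.** *Suppose that the least eigenvalue $-\mu$ of $A$ is negative and simple, and put $s=3/(4+\mu)$. For every $w>s$ sufficiently close to $s$, the system*

$$X''=\tanh(wAX)-X-\alpha X'$$

*has a cycle for all sufficiently small $\alpha>0$. It has an attracting cycle if, in addition,*

$$\sqrt{1-s\nu}+\sqrt{1-s\nu'}\ne3\sqrt{1-s} \tag{5}$$

*for all eigenvalues $\nu,\nu'\notin\{1,0,-\mu\}$, equal or not.*

## 4 Related Work

Exponential oversmoothing is known for GCNs (Oono & Suzuki, 2020; Cai & Wang, 2020) and for attention (Wu et al., 2023). For GraphCON, Wang et al. (2025) derive oversmoothing of a variant that they describe by linear Laplacian dynamics. Zhang et al. (2026) discuss GraphCON through linear damped oscillators, and turn to Stuart–Landau oscillators to obtain limit cycles. Zhu et al. (2026) characterize oversmoothing by linearizing at a synchronous equilibrium. Proposition 3.2 is nonlinear and global, and the cycles of Propositions 3.3 and 3.6 cannot be detected by such a linearization.

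The closest precursor of (4) is due to Stölzle & Della Santina (2024). They show that an oscillator network with force $-\tanh(Wx+b)$ is Lagrangian in the coordinates $Wx$, and prove global stability when the resulting matrices are positive definite. Proposition 3.1 and the semidefinite case of Lemma A.1 use the same idea. To our knowledge, the converse for every indefinite coupling and the damping bound for indefinite couplings are new.

That resonance with a negative-energy mode can destabilize an undamped equilibrium goes back to Cherry; see Zampieri (2012) and Gross et al. (2020). Our stability proof combines Krein's definiteness argument (Yakubovich & Starzhinskii, 1975) with the rescaling of the symplectic form under uniform damping (Dressler, 1988). The bound $\alpha\ge1/2$ uses a combination of multipliers of the types introduced by Popov (1961) and Zames & Falb (1968).

Finally, cycles that coexist with stable linearizations are familiar from counterexamples to Kalman's conjecture (Fitts, 1966; Barabanov, 1988). Sabău (2026) recently found one in a first-order ReLU network. Those works construct individual systems, whereas here the coupling is prescribed.

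## 5 Examples

### 5.1 Paths, trees and grids

For GCN-type averaging on the three-node path, the eigenvalues are $1$, $\frac12$ and $-\frac16$. Hence $s=18/25$, and (5) reads $8\ne3\sqrt7$. One tanh channel with weight slightly above $0.72$ therefore has an attracting cycle at all small dampings.

More generally, let $\mathcal G$ be bipartite with at least three nodes. Changing signs on one side turns $I-A$ into a nonnegative irreducible matrix, so the least eigenvalue of $A$ is simple by the Perron–Frobenius theorem. Proposition 3.6 thus gives a cycle on every such graph, including the $10\times10$ grid on which Rusch et al. plot the Dirichlet energy.

### 5.2 Exact cycles at moderate damping

**Proposition 5.1.** *Let $A=\begin{pmatrix}0&1\\1&0\end{pmatrix}$ and $0<\alpha<\frac{8}{15\pi}\sqrt{5/2}=0.268\ldots$. There are an admissible $\sigma$, a width $m$ and a symmetric $W$ with $\|W\|<1$ such that (1), with $b=0$, has a periodic solution with $\mathcal E(X(t))\ge2m$ for all $t$.*

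*Proof.* Put $\omega=\sqrt{2/5}$ and $u(\tau)=\cos\tau\,(1-\sin\tau)=\cos\tau-\frac12\sin2\tau$. For an even function $e$, let $\beta(e)$ be the Fourier coefficient of $\cos2\tau$ in $e(u(\tau))$. Since $u(\pi-\tau)=-u(\tau)$, the coefficients of $\cos\tau$ and $\sin2\tau$ vanish. Since $\int_0^{2\pi}e(u)\dot u\,d\tau=0$, the coefficient of $\sin\tau$ is $-\beta(e)$.

From $|u|=|\cos\tau|(1-\sin\tau)$ we get $\beta(\frac25|\cdot|)=\frac8{15\pi}$. By approximation and scaling, there is an even polynomial $e$ with $e(0)=0$, $|e'|<\frac25$ on $[-2,2]$, and $\beta(e)=\alpha\omega$. Let $\sigma_0(y)=\frac35y+e(y)$ on $[-2,2]$, continued along its tangents.

The periodic solution $x$ of $\omega^2\ddot x+\alpha\omega\dot x+x=\sigma_0(u)$ is a trigonometric polynomial. By substitution, its first and second harmonics sum to $\cos\tau+\frac12\sin2\tau=-u(\tau+\pi)$.

Take $m>\deg x+2$, and let $\Pi$ be the orthogonal projection of $\mathbb R^m$ onto the discrete Fourier modes $\pm1,\pm2$. Set $X_{jl}(t)=x(\tau_{jl})$ with $\tau_{jl}=\omega t+\pi j+2\pi l/m$. Then $(-AX\Pi)_{jl}=u(\tau_{jl})$. Hence $X$ solves (1) with $W=-w\Pi$ and $\sigma=\sigma_0(\cdot/w)$, where $w=\sup\sigma_0'<1$. Finally, $\mathcal E(X)\ge\|\Pi(X_1-X_2)\|^2=2m$. ∎

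## 6 Conclusions

For a fixed reversible coupling, the activation can keep a damped GraphCON from oversmoothing precisely when the coupling has a negative eigenvalue. For GCN-type averaging, this singles out the graphs that are not complete. The oscillations arise from a nonlinear resonance, and they are impossible once $\alpha\ge1/2$.

For symmetric contractive weights, the critical damping over all graphs and activations lies between $0.268$ and $0.5$. We have not determined it, and the damping ranges in Propositions 3.3, 3.4 and 3.6 are not explicit. Our analysis does not cover layer-dependent weights, attention that evolves with the features, or large time steps.

## References

- Barabanov, N. E. On the Kalman problem. *Siberian Math. J.* 29, 1988.
- Cai, C. and Wang, Y. A note on over-smoothing for graph neural networks. arXiv:2006.13318, 2020.
- Dressler, U. Symmetry property of the Lyapunov spectra of a class of dissipative dynamical systems with viscous damping. *Phys. Rev. A* 38, 1988.
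- Fitts, R. E. Two counterexamples to Aizerman's conjecture. *IEEE Trans. Automat. Control* 11, 1966.
- Gross, C., Strumia, A., Teresi, D. and Zirilli, M. Is negative kinetic energy meta-stable? arXiv:2007.05541, 2020.
- Oono, K. and Suzuki, T. Graph neural networks exponentially lose expressive power for node classification. *ICLR*, 2020.
- Popov, V. M. Absolute stability of nonlinear systems of automatic control. *Autom. Remote Control* 22, 1961.
- Rusch, T. K., Chamberlain, B. P., Rowbottom, J., Mishra, S. and Bronstein, M. M. Graph-coupled oscillator networks. *ICML*, 2022.
- Sabău, Ş. A counterexample to a conjecture on the global exponential stability of linear-threshold networks. arXiv:2612.10134, 2026.
- Stölzle, M. and Della Santina, C. Input-to-state stable coupled oscillator networks for closed-form model-based control in latent space. arXiv:2409.08439, 2024.
- Wang, K., Yang, Y., Saha, I. and Allen-Blanchette, C. Resolving oversmoothing with opinion dissensus. arXiv:2501.19089, 2025.
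- Wu, X., Ajorlou, A., Wu, Z. and Jadbabaie, A. Demystifying oversmoothing in attention-based graph neural networks. *NeurIPS*, 2023.
- Yakubovich, V. A. and Starzhinskii, V. M. *Linear Differential Equations with Periodic Coefficients*. Wiley, 1975.
- Zames, G. and Falb, P. L. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM J. Control* 6, 1968.
- Zampieri, G. Weak instability of Hamiltonian equilibria. arXiv:1210.1334, 2012.
- Zhang, K., Reynolds, D. N., Deidda, P. and Tudisco, F. Stuart-Landau oscillatory graph neural network. *WWW*, 2026. arXiv:2511.08094.
- Zhu, J. et al. Stability-shaped deep graph learning. arXiv:2610.06344, 2026.

---

# Supplementary Material

## A Mathematical details for Section 3

### A.1 Proof of Proposition 3.2

Subtract a constant steady state from $X$. For (2), any fixed point of $\sigma$ provides one. For (1), use the fixed point of the contraction $c\mapsto\sigma(Wc+b)$. Both systems then take the form

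$$X''+\alpha X'+X=V,\qquad V=\nabla\Phi(U),\qquad U=BX. \tag{6}$$

Here $\|B\|\le1$, and the redefined $\Phi$ is convex, has a 1-Lipschitz gradient, and has minimum $\Phi(0)=0$. In particular $0\le\Phi(U)\le|U|^2/2$.

**Lemma A.1.** *Let $\alpha>0$, and suppose that $B\succeq0$ or $\alpha\ge1/2$. Then $Y,Y'\to0$, and*

$$\int_0^\infty\big(|Y|^2+|Y'|^2\big)\,dt\le CN_0,\qquad N_0=|X(0)|^2+|Y(0)|^2,$$

*where $C$ depends only on $\alpha$.*

*Proof.* Almost everywhere, $Y''+\alpha Y'+Y=V'$ and $|V'|\le|BY|$. The linear equation on the left is exponentially stable, and $|Y'(0)|^2\le CN_0$. It therefore suffices to show that $\int_0^\infty|BY|^2\le CN_0$.

If $B\succeq0$, then $H\ge\frac12\langle X,(B-B^2)X\rangle\ge0$ and $|BY|^2\le\langle Y,BY\rangle$. The bound follows from (4).

Now let $\alpha\ge1/2$. Choose $\kappa>0$ with $\kappa\alpha-\kappa^2/5=1/4$, and put $q=1/(5\alpha)$, so that $q<1/\kappa$. Write $[x]=\langle x,Bx\rangle$. Define $\eta$ by $\eta'=\kappa(V-\eta)$ and $\eta(0)=0$.

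Fix $T>0$ and let $e=\eta(T)$. For $t>T$, *replace* $V$ by the constant $e$, and continue $X$ by the first equation of (6), keeping $U=BX$. Then $\eta=e$ for $t>T$, and $X\to e$ exponentially. We estimate

$$\mathcal I=\int_0^\infty\big(\langle V-\eta,U-V\rangle+q\langle V,U'\rangle\big)\,dt$$

in two ways.

*Step 1: a lower bound.* Let $\Phi^*$ be the convex conjugate of $\Phi$. Because $\nabla\Phi$ is 1-Lipschitz, $\Gamma=\Phi^*-\frac12|\cdot|^2$ is convex and nonnegative. Moreover $\Gamma(0)=0$, and $U-V\in\partial\Gamma(V)$ on $[0,T]$.

Let $g'=\kappa(\Gamma(V)-g)$ and $g(0)=0$. Jensen's inequality gives $\Gamma(\eta)\le g$. Hence, on $[0,T]$,

$$\langle V-\eta,U-V\rangle\ge\Gamma(V)-\Gamma(\eta)\ge g'/\kappa .$$

So the first term of $\mathcal I$ is at least $\Gamma(e)/\kappa$. For the second, the Fenchel–Young inequality gives

$$\int_0^\infty\langle V,U'\rangle=\Phi(U(T))-\Phi(U(0))+\langle e,Be-U(T)\rangle\ge[e]-\Phi^*(e)-N_0 .$$

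Therefore

$$\mathcal I\ge(\kappa^{-1}-q)\,\Gamma(e)+q[e]-\tfrac q2|e|^2-CN_0. \tag{7}$$

*Step 2: evaluation.* Let $\xi'+\kappa\xi=X$, and put $y=\xi'$ and $\zeta=\xi''+\alpha\xi'+\xi$. Then

$$\zeta=Y+(\alpha-\kappa)X+\big(\tfrac34+\tfrac45\kappa^2\big)\xi,$$

so we can choose $\xi(0)$ with $\zeta(0)=0$ and $|\xi(0)|^2\le CN_0$. Since $\zeta'+\kappa\zeta=V$, we have $\eta=\kappa\zeta$ and $V-\eta=\zeta'=y''+\alpha y'+y$. As $t\to\infty$, $\xi\to e/\kappa$ and its derivatives vanish exponentially.

Write $\simeq$ for equality up to boundary terms at $t=0$, which are bounded by $CN_0$. Integration by parts over $[0,\infty)$ yields

$$\begin{aligned}
\int\langle\zeta',V\rangle&=\int|\zeta'|^2+\frac{|e|^2}{2\kappa},\\
\int\langle\zeta',U\rangle&\simeq\int\big((1-\kappa\alpha)[y]-[y']\big)+\frac{[e]}{2\kappa},\\
\int\langle V,U'\rangle&\simeq\alpha\int\big([y']+\kappa^2[y]\big)+\frac{[e]}2 .
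\end{aligned}$$

Combining these with (7), we obtain

$$\int\Big(|\zeta'|^2-\tfrac34[y]+\tfrac45[y']\Big)\le CN_0-(\kappa^{-1}-q)\Big(\Gamma(e)+\frac{|e|^2-[e]}2\Big)\le CN_0. \tag{8}$$

*Step 3: coercivity.* We have

$$\int|\zeta'|^2\simeq\int\big(|y''|^2+(\alpha^2-2)|y'|^2+|y|^2\big),\qquad \int|y'|^2\simeq-\int\langle y,y''\rangle .$$

Consider the coordinate of $y$ along an eigenvector of $B$ with eigenvalue $\lambda\in[-1,1]$. As $\alpha^2\ge1/4$, its contribution to the left side of (8) is, up to boundary terms, at least

$$\int\Big(y''^2+\big(\tfrac74-\tfrac45\lambda\big)yy''+\big(1-\tfrac34\lambda\big)y^2\Big).$$

The discriminant $(\frac74-\frac45\lambda)^2-4+3\lambda$ is convex in $\lambda$. It equals $0.95^2-1<0$ at $\lambda=1$ and $2.55^2-7<0$ at $\lambda=-1$. The form is thus uniformly positive definite.

It follows that $\int(|y|^2+|y'|^2+|y''|^2)\le CN_0$. Since $Y=y'+\kappa y$, we get $\int_0^T|Y|^2\le CN_0$, with $C$ independent of $T$. ∎

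We now deduce exponential decay. The residual $\rho=V-X=Y'+\alpha Y$ tends to zero. We use the following observation.

(∗) *Let $D(t)$ be the distance from $(X,Y)$ to a set of steady states. If $\int_t^\infty D^2\le CD(t)^2$ for all $t$, then $D$ decays exponentially.*

Indeed, the integral decays exponentially by Grönwall's inequality. Also $D(t+1)^2\le C\int_t^{t+1}D^2$, because the vector field is Lipschitz.

**The system (1) with $\|W\|<1$.** Here $|X|\le|\rho|/(1-\|B\|)$. Lemma A.1, applied from time $t$, and (∗) show that $X$ converges exponentially to the constant steady state.

**The system (2).** Let $P$ be the projection onto $\mathbf 1^\perp$, and write $X=x\mathbf 1+Z$ with $Z=PX$. Both $V_j$ and $U_j-V_j$ are nondecreasing functions of $U_j$. Chebyshev's association inequality therefore gives $\langle PV,U-V\rangle\ge0$. Since $U-V=-(I-A)V-A\rho$, this implies $(1-\lambda_2)|PV|\le|\rho|$, where $\lambda_2<1$ is the second largest eigenvalue. Consequently

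$$|Z|+|\sigma(x)-x|\le C|\rho|\to0. \tag{9}$$

Next, $(x'+\alpha x)'=\sum_jd_j(\sigma(U_j)-U_j)$. As $x'$ and $Z$ are bounded, all $U_j$ have the sign of $x'+\alpha x$ when $|x'+\alpha x|$ is large. In that case $|x'+\alpha x|$ cannot increase, so $x$ is bounded.

Suppose that $\sigma$ is piecewise linear, and let $F$ be its interval of fixed points. On bounded sets, $\operatorname{dist}(x,F)\le C|\sigma(x)-x|$. By (9), the distance $D$ to $\{(c\mathbf 1,0):c\in F\}$ is at most $C(|Y|+|Y'|)$. Apply Lemma A.1 from time $t$, centered at the nearest such steady state, and then (∗).

Suppose instead that $\sigma$ is $C^1$. Then, as $t\to\infty$,

$$Z''+\alpha Z'+\big(I-\sigma'(x(t))A\big)Z=o(|Z|).$$

Replacing $\sigma'(x(t))$ by a constant in $[0,1]$, and dropping the right side, gives a compact family of exponentially stable linear systems on $\mathbf 1^\perp$. Choose $T$ so that all their time-$T$ maps have norm at most $1/4$. Since $x$ is bounded and $x'\to0$, the oscillation of $\sigma'(x)$ on $[t,t+T]$ tends to zero. By Grönwall's inequality, $|(Z,Z')|$ is at least halved on every sufficiently late interval of length $T$. ∎

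### A.2 From undamped orbits to attracting cycles

Let $\sigma$ be smooth. The variable $U=AX$ lies in the range of $A$, whose dimension we denote by $n$, and solves

$$U''+\alpha U'+U=A\sigma(U). \tag{10}$$

The component of $X$ in this range is $A^{-1}U$. The component in $\ker A$ is a damped linear oscillator driven by $\sigma(U)$. For $\alpha>0$, periodic orbits of (10) therefore lift to (2), and attracting ones remain attracting.

For $\alpha=0$, the system (10) is Hamiltonian, with energy $H$, momentum $A^{-1}U'$ and symplectic form

$$\Omega\big((\xi,\xi'),(\eta,\eta')\big)=\langle\xi,A^{-1}\eta'\rangle-\langle\xi',A^{-1}\eta\rangle .$$

For any $\alpha$, two solutions of the linearized equation satisfy $\Omega'=-\alpha\Omega$, because $\operatorname{diag}\sigma'(U)$ is self-adjoint.

Consider a non-stationary periodic orbit for $\alpha=0$, and a Poincaré section with coordinates $(h,y)$, where $h=H$. Let $(h^+,y^+)$ be the return map and $T$ the return time. Define

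$$S=\int_0^T\langle U',A^{-1}U'\rangle\,dt,\qquad L=\frac{\partial y^+}{\partial y},\qquad J=\frac{\partial(S,\;y^+-y)}{\partial(h,y)} .$$

Call $L$ *definite* if its domain is a direct sum of invariant subspaces with disjoint spectra, on each of which the quadratic form $\Omega(\xi,L\xi)$ is positive or negative definite.

**Lemma A.2.** *If $S=0$ and $J$ is invertible at the orbit, then the orbit continues to a periodic orbit for all small $\alpha>0$. If also $L$ is definite, the continued orbit is attracting.*

*Proof.* By (4), $h^+=h-\alpha S$. It thus suffices to solve $S=0$ and $y^+=y$, which the implicit function theorem does for small $\alpha$.

Let $M_\alpha$ be the monodromy matrix of the resulting orbit. The matrix $M_0$ fixes the flow direction, preserves $dH$, and induces $L$ on $\ker dH$ modulo the flow direction. Definiteness excludes $1$ from the spectrum of $L$. So $M_0$ has the eigenvalue $1$ with multiplicity two. Its other eigenvalues fall into groups whose spectral subspaces lie in $\ker dH$ and project isomorphically onto the given subspaces of $L$. The form $\Omega(\xi,M_0\xi)$ is definite on each of them.

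For small $\alpha$ these spectral subspaces persist, and $Q(\xi)=\Omega(\xi,M_\alpha\xi)$ remains definite on each. Since $Q(M_\alpha\xi)=e^{-\alpha T}Q(\xi)$, the corresponding $2n-2$ multipliers have modulus $e^{-\alpha T/2}$. One of the remaining two multipliers is $1$. As $\det M_\alpha=e^{-n\alpha T}$, the last has modulus $e^{-\alpha T}$. All nontrivial multipliers therefore lie in the open unit disc. ∎

### A.3 The return map at a resonance

Let $-\mu<0$ be the least eigenvalue of $A$, with eigenspace $E$. For an integer $k\ge2$ put

$$s=\frac{k^2-1}{k^2+\mu},\qquad\omega_\nu=\sqrt{1-s\nu},\qquad\omega=\omega_1,$$

so that $\omega_{-\mu}=k\omega$. Call the eigenvalues $\nu\notin\{1,0,-\mu\}$ *spectators*. We take $\alpha=0$ and $\sigma(u)=su+\epsilon f(u)+O(\epsilon^2)$, jointly smooth in $(u,\epsilon)$.

For $\nu\ne0$, let $P_\nu$ be the spectral projection and set $z_\nu=P_\nu(U-\mathrm iU'/\omega_\nu)$. Then $U=\operatorname{Re}\sum_\nu z_\nu$, and

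$$z_\nu'=\mathrm i\omega_\nu z_\nu-\mathrm i\epsilon\frac{\nu}{\omega_\nu}P_\nu f(U)+O(\epsilon^2), \tag{11}$$

$$H=\sum_\nu\frac{\omega_\nu^2}{2\nu}|z_\nu|^2+O(\epsilon),\qquad\Omega(\xi,\eta)=\sum_\nu\frac{\omega_\nu}{\nu}\langle\xi_\nu,\mathrm i\eta_\nu\rangle .$$

Complex vectors are regarded here as real vectors, with the real inner product.

Write $z_1=ae^{\mathrm i\theta}\mathbf 1$ with $a>0$, and $z_{-\mu}=ze^{\mathrm ik\theta}$ with $z\in E+\mathrm iE$. Collect the spectator amplitudes in a vector $p$. On the section $\theta=0$ we use the coordinates $(h,z,p)$. At $\epsilon=0$, $h=0$ and $p=0$, the orbit is

$$u_j(\theta;z)=a(z)\cos\theta+\operatorname{Re}(z_je^{\mathrm ik\theta}),\qquad a(z)=k|z|/\sqrt\mu .$$

With $\Psi'=f$, define for $z\ne0$ the averaged potential

$$K(z)=\frac1{2\pi}\int_0^{2\pi}\sum_jd_j\Psi\big(u_j(\theta;z)\big)\,d\theta .$$

By (11), up to $O(\epsilon^2)$ and with $\bar f=\langle\mathbf 1,f(U)\rangle$,

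$$\theta'=\omega-\frac{\epsilon\bar f\cos\theta}{\omega a},\qquad z'=\frac{\mathrm i\epsilon\mu}{k\omega}\Big(e^{-\mathrm ik\theta}P_{-\mu}f(U)+\bar f\cos\theta\,\frac{k^2z}{\mu a}\Big).$$

Since $\nabla a(z)=k^2z/(\mu a)$, the mean of the bracket along $u(\cdot\,;z)$ is $\nabla K(z)$. The return map is therefore

$$z^+=z+\epsilon G(h,z,p,\epsilon),\qquad p^+=\Theta p+O(\epsilon),\qquad G(0,z,0,0)=\frac{2\pi\mu}{k\omega^2}\,\mathrm i\nabla K(z). \tag{12}$$

Here $G$ is smooth, and $\Theta$ multiplies $z_\nu$ by $\exp(2\pi\mathrm i\omega_\nu/\omega)$. A direct calculation also gives

$$S=2\pi h/\omega\qquad\text{when }\epsilon=0\text{ and }p=0. \tag{13}$$

We shall use the non-resonance condition

**(NR)** *the numbers $\exp(\pm2\pi\mathrm i\omega_\nu/\omega)$, over both signs and all distinct spectators $\nu$, are pairwise distinct.*

At a periodic orbit, $L=\operatorname{diag}(I,\Theta)+O(\epsilon)$. Under (NR), $L$ has spectral subspaces $F_0$ and $F_\nu$ with disjoint spectra, which are $O(\epsilon)$-close to the $z$-space and the spectator spaces respectively. On $F_\nu$,

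$$\Omega(\xi,L\xi)=\Big(-\frac{\omega_\nu}\nu\sin\frac{2\pi\omega_\nu}\omega+O(\epsilon)\Big)|\xi|^2, \tag{14}$$

which is definite for small $\epsilon$.

**Lemma A.3.** *Assume (NR), and let $z^*$ be a nondegenerate local minimum of $K$. For each small $\epsilon>0$ and all sufficiently small $\alpha>0$, the system (2) has an attracting cycle with $U$ close to $u(\cdot\,;z^*)$.*

*Proof.* Consider the equations $(p^+-p,\,S,\,G)=0$ in the unknowns $(p,h,z)$. At $\epsilon=0$ they have the solution $(0,0,z^*)$. By (12) and (13), the Jacobian there is block triangular. Its diagonal blocks are $\Theta-I$, $2\pi/\omega$ and a nonzero multiple of $\mathrm i\nabla^2K(z^*)$. For small $\epsilon>0$ we thus obtain an undamped periodic orbit with $S=0$ and $J$ invertible.

Let $\xi\in F_0$ have $z$-component $\zeta$. Its $p$-component is $O(\epsilon|\zeta|)$. Hence $L\xi-\xi$, which also lies in $F_0$, has $z$-component $\epsilon\,\partial_zG\,\zeta+O(\epsilon^2|\zeta|)$ and $p$-component $O(\epsilon^2|\zeta|)$. The $z_1$-term of $\Omega$ vanishes on the section, so

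$$\Omega(\xi,L\xi)=\Omega(\xi,L\xi-\xi)=\frac{2\pi\epsilon}\omega\,\nabla^2K(z^*)(\zeta,\zeta)+O(\epsilon^2|\zeta|^2).$$

Together with (14), this shows that $L$ is definite, and Lemma A.2 applies. The orbit has a nonzero component in $E\perp\mathbf 1$, so $\mathcal E$ is not identically zero on it. ∎

### A.4 Proof of Proposition 3.3

**Choice of $k$.** We claim that (NR) holds for arbitrarily large even $k$. For a spectator $\nu$, put $t_\nu=(1-\nu)/(1+\mu)\in(0,1)$. Then

$$\frac{\omega_\nu}\omega=r_\nu(k):=\sqrt{t_\nu k^2+1-t_\nu},\qquad r_\nu''(k)\sim\frac{1-t_\nu}{\sqrt{t_\nu}}\,k^{-3}.$$

Condition (NR) says that finitely many functions $\varphi$ are not integers at $k$, namely all $r_\nu+r_{\nu'}$, and $r_\nu-r_{\nu'}$ for $\nu\ne\nu'$. As $(1-t)/\sqrt t$ is positive and strictly decreasing, each $\varphi''$ tends to zero and is eventually nonzero.

Suppose that $\varphi$ takes integer values at three integers in a window of length $\ell$. Its second divided difference at these points is then either zero or at least $\ell^{-3}$ in modulus. It also equals $\varphi''/2$ at some point of the window, which is impossible for windows far enough out. So each $\varphi$ excludes at most two integers from such a window. Taking $\ell$ large proves the claim.

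Choose a unit vector $\psi\in E$ with $\psi_j\ne0$ at every node $j$ where some vector of $E$ is nonzero. Fix an even $k$ satisfying (NR), so large that $s>1-\delta$ and $k\sqrt\mu\,|\psi_j|>1$ at all these nodes.

**Choice of $f$.** Put $z^{(l)}=l\psi$ for $l=1,\dots,N$. Let $\mathcal F$ be the space of smooth functions $f$ with $f(0)=0$ and $f'$ compactly supported.

**Lemma A.4.** *There is $f\in\mathcal F$ for which every $z^{(l)}$ is a nondegenerate local minimum of $K$.*

*Proof.* We first show that for each $l$ and each direction $\zeta\ne0$, there is a node $j$ such that $\partial_\zeta u_j$ is nonzero at some critical point of $\theta\mapsto u_j(\theta;z^{(l)})$.

Take $j$ with $\zeta_j\ne0$. We have

$$u_j=l\big(k\mu^{-1/2}\cos\theta+\psi_j\cos k\theta\big),\qquad\partial_\zeta u_j=(\partial_\zeta a)\cos\theta+\operatorname{Re}\zeta_j\cos k\theta-\operatorname{Im}\zeta_j\sin k\theta .$$

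The points $0$ and $\pi$ are critical. By the choice of $k$, the second derivative has the same nonzero sign at both. Hence there is another critical point $\theta_j\in(0,\pi)$, and there

$$\psi_j\sin k\theta_j=-\mu^{-1/2}\sin\theta_j\ne0 .$$

If $\partial_\zeta u_j$ vanishes at $0$ and $\pi$, then $\partial_\zeta a=\operatorname{Re}\zeta_j=0$, because $k$ is even. In that case $\operatorname{Im}\zeta_j\neq0$, and $\partial_\zeta u_j$ does not vanish at $\theta_j$.

Now suppose that the lemma fails. Note that the derivatives of $K$ are linear in $f$. As $f$ ranges over the functions for which all $\nabla K(z^{(l)})$ vanish, the tuples of Hessians form a linear space. This space misses the open cone of positive definite tuples. By separation, it is annihilated by a tuple of positive semidefinite matrices $Q_l$, not all zero.

A linear functional that vanishes on the common kernel of finitely many others is a linear combination of them. So there are vectors $\eta_l$ with

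$$\sum_l\Big(\operatorname{tr}\big(Q_l\nabla^2K(z^{(l)})\big)+\big\langle\eta_l,\nabla K(z^{(l)})\big\rangle\Big)=0\qquad\text{for all }f\in\mathcal F .$$

Write each $Q_l$ as a sum of terms $\zeta\otimes\zeta$, and put $u_{lj}=u_j(\cdot\,;z^{(l)})$. The identity becomes

$$\sum_{l,j}d_j\int_0^{2\pi}\Big(f'(u_{lj})\,q_{lj}+f(u_{lj})\,g_{lj}\Big)\,d\theta=0. \tag{15}$$

Here $q_{lj}=\sum_\zeta(\partial_\zeta u_j)^2\ge0$ and $g_{lj}$ are continuous and independent of $f$. By the first part, some $q_{lj}$ is positive at a critical point $\theta^*$ of $u_{lj}$. Let $c=u_{lj}(\theta^*)$.

Choose $f$ with $0\le f'\le1$, such that $f'=1$ on $[c-\tau,c+\tau]$ and $f'=0$ outside $[c-2\tau,c+2\tau]$. Then $|f|\le4\tau$, so the terms of (15) containing $f$ are $O(\tau)$. The terms containing $f'$ are nonnegative. One of them is at least a positive constant times $\sqrt\tau$, since $|u_{lj}(\theta)-c|\le C|\theta-\theta^*|^2$. This contradicts (15) for small $\tau$. ∎

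For this $f$ and small $\epsilon>0$, the activation $\sigma(u)=su+\epsilon f(u)$ is admissible and satisfies the required slope bounds. Lemma A.3 gives an attracting cycle near each $u(\cdot\,;z^{(l)})$. These cycles are distinct, because $|z|$ stays close to $l$ on the $l$-th one. ∎

### A.5 Proof of Proposition 3.4

Take $k$, $f$ and $z^*=z^{(1)}$ from A.4. Let $\mathcal J$ be a compact interval whose interior contains all the values $u_j(\theta;z^*)$.

**Reduction to one channel.** Let $W=\mathbf w\mathbf w^\top$ and $R>0$. If $X$ solves (1), then $x=X\mathbf w/R$ solves (2) with the activation

$$\tilde\sigma(y)=R^{-1}\sum_l\mathbf w_l\,\sigma(R\,\mathbf w_l\,y+b_l).$$

The same reduction applies to (3), and $\mathcal E(x)\le C\mathcal E(X)$.

Suppose that $cr>0$, and take $\lfloor R^2c/r\rfloor$ channels with $\mathbf w_l=r/R$ and $b_l=t$. They contribute at most $cr$ to $\|W\|=\sum_l\mathbf w_l^2$. As $R\to\infty$, their contribution to $\tilde\sigma$ tends to $c\,\sigma(ry+t)$.

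Accordingly, for a finite sum $\sum c\,\sigma(ry+t)$ with all $cr>0$, call $\sum cr$ its *cost*. Every uniform limit on $\mathcal J$ of sums of cost below $1$ can be uniformly approximated by activations $\tilde\sigma$ with $\|W\|<1$.

Constants are limits at arbitrarily small cost: use $c\,\sigma(ry+1)$ with $r\to0$. A function $s'y$ with $s'>0$ is a limit at cost arbitrarily close to $s'$. For ReLU use $s'(y+t)_+$ with $t$ large and subtract a constant. For tanh use $(s'/r)\tanh(ry)$ with $r\to0$.

**ReLU.** On $\mathcal J$, the function $f$ differs by an affine function from

$$\int_{\mathcal J}(f''(t))_+\,(y-t)_+\,dt-\int_{\mathcal J}(-f''(t))_+\,(t-y)_+\,dt .$$

Both integrals are limits of sums with $cr>0$ and bounded cost. Absorbing the affine function into $sy$, we see that $\sigma_*(y)=sy+\epsilon f(y)$ is a limit at cost $s+O(\epsilon)<1$.

**Tanh.** Choose $M$ with $f'+M>0$ on $\mathcal J$, and extend $f'+M$ from $\mathcal J$ to a nonnegative continuous function of compact support. Convolve with $\frac r2\operatorname{sech}^2(r\,\cdot)$ for large $r$, take Riemann sums, and integrate. This produces

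$$\tilde f(y)=\text{const}-My+\sum_lc_l\tanh\big(r(y-t_l)\big),\qquad c_l>0,$$

as close to $f$ in $C^1(\mathcal J)$ as we wish. The averaged potential of $\tilde f$ is then $C^2$-close to $K$ near $z^*$, so it has a nondegenerate local minimum there. With $\tilde f$ fixed, $\sigma_*(y)=sy+\epsilon\tilde f(y)$ is a limit at cost $s+O(\epsilon)<1$.

**Robustness.** In both cases fix a small $\epsilon>0$. For each small $\alpha>0$, Lemma A.3 gives an attracting cycle for $\sigma_*$ on which every $U_j$ stays in the interior of $\mathcal J$. Hence there are a bounded open neighborhood $\mathcal O$ of the cycle and numbers $T,e_0>0$ such that every solution starting in $\overline{\mathcal O}$

- keeps every $U_j$ in the interior of $\mathcal J$ during $[0,T+1]$,
- lies in $\mathcal O$ during $[T,T+1]$, and
- has $\mathcal E>e_0$ at some time in $[0,T]$.

By compactness and Grönwall's inequality, these properties persist for every $\tilde\sigma$ that is uniformly close enough to $\sigma_*$ on $\mathcal J$. They then also hold for the convergent scheme (3) with small $\Delta t$. Iterating gives $\limsup\mathcal E(x)\ge e_0$ for all initial states in $\mathcal O$. The preimage of $\mathcal O$ under $(X,Y)\mapsto(X\mathbf w,Y\mathbf w)/R$ is the required open set. ∎

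### A.6 Proof of Proposition 3.6

Take $k=2$ in A.3, so that $s=3/(4+\mu)$, and let $w=s+\epsilon$. The variable $wX/\sqrt\epsilon$ solves (2) with the activation

$$w\epsilon^{-1/2}\tanh(\sqrt\epsilon\,u)=su+\epsilon f(u)+\epsilon^2f_2(u)+O(\epsilon^3),$$

where $f(u)=u-su^3/3$ and $f_2(u)=2su^5/15-u^3/3$. All spectators have $1<\omega_\nu/\omega<2$. Hence $\Theta-I$ is invertible, and (NR) is equivalent to (5).

Write $z=re^{\mathrm i\chi}\psi$, where $\psi$ is a unit vector spanning $E$. Then $K=c_1r^2-c_2r^4$ with $c_1,c_2>0$. This does not depend on $\chi$, so we must go to second order.

**Reduction to one equation.** Let $r^*>0$ maximize $K$. By (12), (13) and the implicit function theorem, the equations

$$p^+=p,\qquad S=0,\qquad(\chi^+-\chi)/\epsilon=0$$

determine $(p,h,r)$ near $(0,0,r^*)$ as smooth functions of $(\chi,\epsilon)$. Along this solution, $r^+-r=\epsilon^2g(\chi,\epsilon)$ with $g$ smooth. We compute $g(\chi,0)$.

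Rescale time by $\tau=\tilde\omega t$, where $\tilde\omega=2\pi/T=\omega+O(\epsilon)$. The trajectory satisfies

$$\tilde\omega^2\ddot U+(I-sA)U=\epsilon Af(U)+\epsilon^2Af_2(U)+O(\epsilon^3),\qquad0\le\tau\le2\pi. \tag{16}$$

Expand $U=U_0+\epsilon U_1+O(\epsilon^2)$. Here

$$U_0=a\cos\tau\,\mathbf 1+r\cos(2\tau+\chi)\,\psi,\qquad r=r^*,\quad a=2r^*/\sqrt\mu .$$

The trajectory closes up to $O(\epsilon^2)$, so $U_1$ is $2\pi$-periodic.

Decompose periodic functions by eigenvalue $\nu$ and harmonic $\ell\ge0$. Call the components $(\nu,\ell)=(1,1)$ and $(-\mu,2)$ *resonant*. Let $\mathcal R$ be the self-adjoint operator that annihilates them and multiplies every other component by $\nu/(\omega_\nu^2-\ell^2\omega^2)$. The order-$\epsilon$ part of (16) shows that

$$U=\bar U+\epsilon\,\mathcal Rf(U_0)+O(\epsilon^2),$$

where $\bar U=\bar a\cos(\tau+\bar\theta)\mathbf 1+\bar r\cos(2\tau+\bar\chi)\psi=U_0+O(\epsilon)$ is resonant.

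Pair (16) with $\Xi=\partial_{\bar\chi}\bar U$ and integrate over $[0,2\pi]$. The left side becomes

$$\tilde\omega^2\Big(\langle\dot U,\Xi\rangle-\langle U,\dot\Xi\rangle\Big)\Big|_0^{2\pi}+4(\omega^2-\tilde\omega^2)\int\langle U,\Xi\rangle=2\omega^2r\,\epsilon^2g+O(\epsilon^3),$$

because $\int\langle U,\Xi\rangle=O(\epsilon^2)$. On the right, $\int\langle f(\bar U),\Xi\rangle=0$, since the time averages of $\bar U_j^2$ and $\bar U_j^4$ do not depend on $\bar\chi$. The remaining terms give

$$\omega^2r\,g(\chi,0)=-\pi\mu\,\partial_\chi K_2,\qquad K_2=\frac1{2\pi}\int_0^{2\pi}\Big(\frac{s^2}{18}\big\langle U_0^3,\mathcal RU_0^3\big\rangle+\frac s{45}\big\langle\mathbf 1,U_0^6\big\rangle\Big)d\tau,$$

with powers taken entrywise.

**The second-order coefficient.** In the first term of $K_2$, only the harmonics $0$ and $3$ of $U_0^3$ give contributions that depend on $\chi$. They are

$$\tfrac34a^2r\cos\chi\;\psi\qquad\text{and}\qquad\tfrac14a^3\cos3\tau\;\mathbf 1+\tfrac34ar^2\cos(3\tau+2\chi)\,\psi^2 .$$

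The operator $\mathcal R$ multiplies $\psi$ at harmonic $0$ by $-\mu/(4\omega^2)$, and $\mathbf 1$ at harmonic $3$ by $-1/(8\omega^2)$. Also $\langle\mathbf 1,\psi^2\rangle=1$. Up to constants, the time averages of $\langle U_0^3,\mathcal RU_0^3\rangle$ and $\langle\mathbf 1,U_0^6\rangle$ are therefore

$$-\frac{3(1+3\mu)}{128\,\omega^2}\,a^4r^2\cos2\chi\qquad\text{and}\qquad\frac{15}{32}\,a^4r^2\cos2\chi .$$

Using $s/\omega^2=3/(1+\mu)$, we find

$$K_2=\text{const}+\frac s{768}\cdot\frac{5-\mu}{1+\mu}\,a^4r^2\cos2\chi .$$

Since $\mu\le1$, the function $g(\chi,0)$ is a nonzero multiple of $\sin2\chi$.

**Existence.** For small $\epsilon>0$, the function $g(\cdot,\epsilon)$ has simple zeros near $0$ and $\pi/2$, with derivatives of opposite signs. These give two undamped periodic orbits with $S=0$. By the Schur complement formula, $\det J$ equals $\partial_\chi g$ times a nonzero factor whose sign does not depend on $\chi$. So $J$ is invertible at both orbits, and Lemma A.2 gives cycles for all small $\alpha>0$.

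**Attraction.** Near each of the two orbits, the undamped periodic orbits form a curve parametrized by $S$. Along it, Cramer's rule gives $dh/dS=\det(L-I)/\det J$. Since $S$ is the action $\oint\langle A^{-1}U',dU\rangle$, Hamilton's equations give $dS=T\,dh$. Thus $\det(L-I)=\det J/T$, which is positive at one of the two orbits.

Assume (5) and consider that orbit. On each $F_\nu$, the map $L$ has no real eigenvalue, so $\det(L-I)>0$ there. Hence $\det(L-I)>0$ also on the plane $F_0$. On this plane $L$ preserves the area form $\Omega$ and is close to the identity, so $0<\operatorname{tr}L|_{F_0}<2$. It therefore has no real eigenvector in $F_0$, and $\Omega(\xi,L\xi)$ is definite there. With (14), this shows that $L$ is definite, and the cycle is attracting by Lemma A.2. ∎
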